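# RESONANCE CREATED BY OPTIMAL FEEDBACK IN AN INFINITE DIMENSIONAL PERIODIC PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be the monodromy operator of a periodic system in a Hilbert space, with $1\notin\sigma(T)$. We show that a nonnegative periodic solution of the Riccati equation can put $1$ in the spectrum of the closed loop monodromy, for some bounded control operator and some cost, if and only if a closed hyperplane missing the origin contains a sequence with $\sum|x_{n+1}-Tx_n|^2<\infty$. Arbitrarily near such a resonant solution the Riccati equation has subharmonic solutions and chaotic invariant sets. A resonant solution still yields the optimal control, provided the feedforward term is correctly selected. For a convection–diffusion equation on the line, observed on an interval, the minimal solution is resonant exactly in the convectively unstable range.

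**Key words.** periodic control, Riccati equation, resonance, invariant subspaces, chaos

**AMS(MOS) subject classifications.** 49N10, 49N20, 93C25, 47A15

## 1. Introduction

We study the synthesis of the control $u\in L^2(0,\tau;E)$ that minimizes

$$J(u)=\frac12\int_0^\tau[\langle M(t)y,y\rangle+\langle N(t)u,u\rangle]\,dt \tag{1.1}$$

under the constraint

$$y'=A(t)y+B(t)u+f(t),\qquad y(0)=y(\tau). \tag{1.2}$$

The state and control spaces $H$, $E$ are Hilbert spaces, and the data are $\tau$-periodic. We assume throughout that the open loop is nonresonant: $1\in\rho(T)$, where $T$ is the monodromy operator of $A$. Da Prato [4] obtained the optimal control in the form $u=-N^{-1}B^*(Qy+r)$, where $Q\ge0$ is any periodic solution of

$$Q'+A^*Q+QA-QBN^{-1}B^*Q+M=0 \tag{1.3}$$

that satisfies a second nonresonance hypothesis, [4, (2.17)]. It requires $1\in\rho(F)$, where $F$ is the monodromy operator of $A-BN^{-1}B^*Q$. We call $Q$ *resonant* when $1\in\sigma(F)$. Our question is whether the second hypothesis follows from the first. In other words, can optimal feedback create a resonance?

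In finite dimension it cannot, as one sees by triangularizing the Hamiltonian system (see [2] for that theory). In infinite dimension the question is avoided by assuming detectability, which makes the closed loop exponentially stable [4], [5], [13]. For time-invariant systems, Curtain and Opmeer [3] exclude new spectrum in the right half plane under a finite cost condition on both the system and its dual. For compact feedback one can use the invariance of the essential spectrum (compare [14]). Barbu [1] treats the different situation in which the open loop is resonant. These results do not say when resonance is created, or what happens when it is.

Precise hypotheses are in §2. In §3 we characterize the operators $T$ for which some $B$, $M$, $N$ give a resonant solution (Theorem 3.6). If $T$ has no spectrum on the unit circle, they are exactly those having a closed invariant subspace that is not invariant under $(I-T)^{-1}$. For a given stabilizable system we also decide whether the solution constructed in [4] is resonant (Theorem 3.4). In §4 we prove that resonance forces chaotic behavior of (1.3), in the operator norm. In §5 we extend the synthesis to resonant solutions, and we find the exact range of resonance in a parabolic example.

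## 2. Notation and hypotheses

The spaces $H$, $E$ are complex and separable; real problems are complexified. We write $|\cdot|$ for vector norms, $p\otimes p$ for the operator $x\mapsto\langle x,p\rangle p$, and $c$ for positive constants. We assume:

**(2.1)** $A$ is given by an evolution operator $U(t,s)$, $t\ge s$, with $U(t+\tau,s+\tau)=U(t,s)$. Both $U$ and $U^*$ are strongly continuous.

**(2.2)** $B$, $B^*$, $M$, $N$ are strongly continuous $\tau$-periodic families of bounded operators, $M(t)\ge0$, and $N(t)\ge\varepsilon_0I$ for some $\varepsilon_0>0$. Also $f\in L^2(0,\tau;H)$.

**(2.3)** $1\in\rho(T)$, where $T=U(\tau,0)$.

These hypotheses are in force everywhere. The next one is used only where stated.

**(2.4)** There is a strongly continuous $\tau$-periodic $K_0(t)\in L(H,E)$ such that the evolution operator of $A-BK_0$ is exponentially stable.

It holds, for example, when $E=H$ and $B=I$. We fix $\delta\in(0,1)$ such that $\{|\lambda-1|\le\delta\}\subset\rho(T)$, and put

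$$C=M^{1/2},\qquad R=BN^{-1}B^*,\qquad \Delta=\{\lambda:|\lambda-1|<\delta,\ |\lambda|>1\}.$$

Differential equations are understood in the mild sense. A *solution* of (1.3) is a strongly continuous family $Q(t)\ge0$ such that, for $s\le t$ and $x\in H$,

$$Q(s)x=U^*(t,s)Q(t)U(t,s)x+\int_s^tU^*(\theta,s)(M-QRQ)(\theta)U(\theta,s)x\,d\theta. \tag{2.5}$$

Each nonnegative final value determines exactly one solution backward in time [7]. We denote the map $Q(\tau)\mapsto Q(0)$ by $\Lambda$. "Periodic" means $\tau$-periodic. For a periodic solution $Q$ we set

$$K=N^{-1}B^*Q,\qquad L=A-RQ,\qquad F=V(\tau,0),\qquad D=F-T,$$

where $V$ is the evolution operator of $L$.

Two standard rules follow from Fubini's theorem. If $y'=Ay+g$ and $p'=-A^*p-h$, then $\langle y,p\rangle'=\langle g,p\rangle-\langle y,h\rangle$. If $Q$ is a solution, then $p=Qy$ satisfies this adjoint equation with $h=(M-QRQ)y-Qg$. Hence, when $y'=Ay+Bu$,

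$$\langle Qy,y\rangle\Big|_s^t+\int_s^t[|Cy|^2+|N^{1/2}u|^2]=\int_s^t|N^{1/2}(u+Ky)|^2. \tag{2.6}$$

Assume (2.4), and consider the solution that vanishes at time $n\tau$. By (2.6) it represents the minimal cost up to that time. So it increases with $n$, stays bounded, and converges strongly to a periodic solution $Q_0$. This is the solution of [4, Thm. 3.3], and we call it *minimal*. By construction, whenever $y'=Ay+Bu$,

$$\langle Q_0(t)y(t),y(t)\rangle\le\int_t^\infty[|Cy|^2+|N^{1/2}u|^2]. \tag{2.7}$$

## 3. Resonant solutions of the Riccati equation

We begin with three estimates. The second is the part of the finite dimensional argument that survives in Hilbert space.

**LEMMA 3.1.** *Let $Q$ be a periodic solution.*

(i) *$\sum_{n\ge0}|DF^nx|^2\le c|x|^2$ for all $x\in H$.*

(ii) *If $|\lambda|\ge1$ and $\lambda\in\rho(T)$, then $|x|\le c|(\lambda-F)x|$ for all $x$. The constant depends on $M$ and $Q$ only through a bound for $\sup_t\|Q(t)\|$.*

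(iii) *Let $G=\int_0^\tau V(\tau,s)R(s)V^*(\tau,s)\,ds$. If $F^*p=p$, then $|p|^2\le c\langle Gp,p\rangle$.*

*Proof.* Put $P=Q(0)$, $y=V(\cdot,0)x$ and $u=-Ky$. Then $Dx=\int_0^\tau U(\tau,s)B(s)u(s)\,ds$, so (2.6) gives

$$|Dx|^2\le c\,[\langle Px,x\rangle-\langle PFx,Fx\rangle].$$

Summing along the orbit of $x$ gives (i).

For $|\lambda|\ge1$ the bracket is at most $\langle P\lambda x,\lambda x\rangle-\langle PFx,Fx\rangle\le c|x|\,|(\lambda-F)x|$. Thus

$$|x|\le c|(\lambda-T)x|\le c\big(|(\lambda-F)x|+|x|^{1/2}|(\lambda-F)x|^{1/2}\big),$$

and (ii) follows.

Finally, $p(s)=V^*(\tau,s)p$ solves $p'=-A^*p+QRp$. If $F^*p=p$, then $(T^*-I)p=\int_0^\tau U^*(s,0)Q(s)R(s)p(s)\,ds$. With (2.3) this gives (iii). □

Among the operators that are bounded below, the invertible ones form an open and closed set. So on a connected subset of $\rho(T)\cap\{|\lambda|\ge1\}$ the operator $\lambda-F$ is onto either everywhere or nowhere. In particular, for each $\lambda\in\Delta$,

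$$Q\text{ is resonant}\iff \lambda-F\text{ is not onto}\iff\ker(I-F^*)\ne\{0\}. \tag{3.1}$$

**COROLLARY 3.2.** *No periodic solution is resonant if every $B(t)$ is compact, or if the component of $1$ in $\rho(T)\cap\{|\lambda|\ge1\}$ is unbounded. The latter holds when the essential spectral radius of $T$ is at most $1$.*

*Proof.* In the first case $D$ maps weakly null sequences to null sequences, by dominated convergence. So $D$ is compact, and the injective operator $I-F$ has index zero. In the second case, $\lambda-F$ is onto for large $|\lambda|$, hence on the whole component. For the last assertion, the spectrum outside the closed unit disc then consists of isolated points. □

**PROPOSITION 3.3.** *Under (2.4) at least one periodic solution is nonresonant.*

*Proof.* We use the usual regularization of the cost. For $0<\varepsilon\le1$ let $Q^{(\varepsilon)}$ be the minimal solution for $M+\varepsilon I$, with closed loop monodromy $F_\varepsilon$. By (2.6) its closed loop trajectories are in $L^2(0,\infty;H)$. Hence $F_\varepsilon^n\to0$ strongly, and $\ker(I-F_\varepsilon^*)=\{0\}$. By Lemma 3.1(ii), $\|(I-F_\varepsilon)^{-1}\|\le c$ uniformly in $\varepsilon$. Therefore $|p|\le c|(I-F^*_\varepsilon)p|$ for all $p$.

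As $\varepsilon\downarrow0$, $Q^{(\varepsilon)}(t)$ decreases to a strong limit $Q(t)$. This is a periodic solution, by dominated convergence in (2.5). Gronwall's lemma, applied to the adjoint equation, gives $F_\varepsilon^*\to F^*$ strongly. Thus $|p|\le c|(I-F^*)p|$, and (3.1) applies. □

We turn to the minimal solution. Call $\lambda\ge1$ an *apparent multiplier* of $(A,M)$ if there exist $g\in L^2(0,\infty;H)$, a solution of $y'=Ay+g$ on $[0,\infty)$, and a nonzero locally square integrable $\phi$ such that

$$\phi(t+\tau)=\lambda\phi(t),\qquad Cy-\phi\in L^2(0,\infty;H). \tag{3.2}$$

Thus the cost sees a Floquet mode, although $\lambda$ need not belong to $\sigma(T)$.

**THEOREM 3.4.** *Assume (2.4) and let $1<\lambda<1+\delta$. Then $Q_0$ is resonant if and only if $\lambda$ is an apparent multiplier of $(A,M)$. It is also resonant if $1$ is an apparent multiplier. In particular, among stabilizable systems, resonance of $Q_0$ does not depend on $B$ or $N$.*

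*Proof.* In the definition one may take $g=Bu$ with $u\in L^2(0,\infty;E)$. Indeed, let $z'=(A-BK_0)z+g$, $z(0)=0$. Then $z\in L^2$ and $(y-z)'=A(y-z)+BK_0z$.

Let $\Theta$ be the translation $h\mapsto h(\cdot+\tau)$ of functions on $[0,\infty)$. On $L^2$ it is a contraction whose powers tend strongly to zero. Let $\mathcal Y$ be the space of pairs $(y,u)$ with $u\in L^2(0,\infty;E)$ and $y'=Ay+Bu$. In the coordinates $(x,u)=(y(0),u)\in H\times L^2$ we have

$$\Theta(x,u)=(Tx+Wu,\ \Theta u),\qquad W\text{ bounded}. \tag{3.3}$$

So $\lambda-\Theta$ is bijective on $\mathcal Y$. Define $\mathcal Y_L$ in the same way, with $A$ replaced by $L=A-RQ_0$. The analogue of (3.3) shows that $\lambda-\Theta$ maps $\mathcal Y_L$ onto itself exactly when $\lambda-F$ is onto.

Put $\mathcal Y_0=\{(y,u)\in\mathcal Y:Cy\in L^2\}$. The map $(y,u)\mapsto(y,u+Ky)$ commutes with $\Theta$. It sends $\mathcal Y_0$ into $\mathcal Y_L$, by (2.6) and (2.7). Its inverse sends $\mathcal Y_L$ into $\mathcal Y_0$, by (2.6) and $Q_0\ge0$. By (3.1), $Q_0$ is therefore nonresonant if and only if $(\lambda-\Theta)\mathcal Y_0=\mathcal Y_0$. This means that

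$$(y,u)\in\mathcal Y,\quad(\lambda-\Theta)Cy\in L^2\quad\Longrightarrow\quad Cy\in L^2. \tag{3.4}$$

Since $\lambda-\Theta$ is invertible on $L^2$, we have $(\lambda-\Theta)Cy\in L^2$ exactly when $Cy=\phi+h$ with $\Theta\phi=\lambda\phi$ and $h\in L^2$. In that case $Cy\in L^2$ exactly when $\phi=0$. This proves the first assertion.

Now suppose that $Q_0$ is nonresonant. Let $\eta=(y,u)\in\mathcal Y$ satisfy $Cy=\phi+h$, with $\Theta\phi=\phi$ and $h\in L^2$. For $1<\lambda<1+\delta$ put

$$(y_\lambda,u_\lambda)=(\lambda-\Theta)^{-1}(I-\Theta)\eta=\eta-(\lambda-1)(\lambda-\Theta)^{-1}\eta.$$

By (3.4), $Cy_\lambda\in L^2$. Hence $Cy_\lambda=h-(\lambda-1)(\lambda-\Theta)^{-1}h$.

As $\lambda\downarrow1$, the operators $(\lambda-1)(\lambda-\Theta)^{-1}$ tend strongly to zero on $L^2$. By (3.3) and (2.3) they do so on $\mathcal Y$ as well. Thus $Cy_\lambda\to h$ in $L^2$, while $y_\lambda\to y$ locally uniformly. So $\phi=0$. □

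**LEMMA 3.5.** *Let $1\le\lambda<1+\delta$. Suppose that $\nu\in H$ and $(x_n)_{n\ge0}\subset H$ satisfy*

$$\sum|x_{n+1}-Tx_n|^2<\infty,\qquad\sum|\langle x_n,\nu\rangle-\lambda^n|^2<\infty.$$

*Then there is an $M$ as in (2.2), with $\operatorname{rank}M(t)\le1$, for which $Q_0$ is resonant whenever $B$, $N$ satisfy (2.2) and (2.4).*

*Proof.* Let $w_n=x_{n+1}-Tx_n$. For $0\le t\le\tau$ put

$$y(n\tau+t)=U(t,0)\Big(Tx_n+\frac t\tau w_n\Big),\qquad \nu(t)=\sin\frac{\pi t}\tau\;U^*(\tau,t)\nu.$$

Then $y$ is continuous and $y'=Ay+g$, where $g(n\tau+t)=\tau^{-1}U(t,0)w_n$ is square integrable. Extend $\nu(\cdot)$ periodically and set $M(t)=\nu(t)\otimes\nu(t)$. We have

$$\langle y(n\tau+t),\nu(t)\rangle=\sin\frac{\pi t}{\tau}\,\Big\langle x_{n+2}-w_{n+1}-\Big(1-\frac t\tau\Big)Tw_n,\ \nu\Big\rangle=\sin\frac{\pi t}\tau\,\big(\lambda^{n+2}+\epsilon_n(t)\big),$$

with $\sum_n\sup_t|\epsilon_n(t)|^2<\infty$. In particular $\nu(t)\neq0$ for $0<t<\tau$. So (3.2) holds with $\phi(n\tau+t)=\lambda^{n+2}\sin(\pi t/\tau)\,\nu(t)/|\nu(t)|$, and Theorem 3.4 applies. □

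We can now prove the main result.

**THEOREM 3.6.** *Let $A$ satisfy (2.1) and (2.3). The following are equivalent.*

(a) *For some $E$, $B$, $M$, $N$ satisfying (2.2), equation (1.3) has a resonant periodic solution.*

(b) *There is an $M$ as in (2.2), with $\operatorname{rank}M(t)\le1$, for which $Q_0$ is resonant whenever $B$, $N$ satisfy (2.2) and (2.4).*

(c) *There exist $\nu\in H$ and $(x_n)_{n\ge0}\subset H$ such that*

$$\langle x_n,\nu\rangle=1\ \text{ for all }n,\qquad\sum_{n\ge0}|x_{n+1}-Tx_n|^2<\infty.$$

*If $\sigma(T)$ does not meet the unit circle, they are also equivalent to each of the following.*

(d) *There exist $x,\nu\in H$ such that $\langle T^nx,\nu\rangle=1$ for all $n\ge0$.*

(e) *Some closed $T$-invariant subspace is not invariant under $(I-T)^{-1}$.*

*Proof.* Lemma 3.5 gives (c)⇒(b). Taking $B=N=I$ gives (b)⇒(a). Assume (a).

*Step 1. A holomorphic family of approximate orbits.* Fix $\lambda_0\in\Delta$. By (3.1) we can choose $x\notin(\lambda_0-F)H$. For $\lambda\in\rho(T)$ with $|\lambda|>1$, and for $n\ge0$, define

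$$\psi_n(\lambda)=\sum_{j\ge0}\lambda^{-j-1}DF^{n+j}x,\qquad \xi_n(\lambda)=(\lambda-T)^{-1}\big(F^nx+\psi_n(\lambda)\big).$$

By Lemma 3.1(i),

$$\|(\psi_n(\lambda))_n\|_{\ell^2}\le\frac c{|\lambda|-1}. \tag{3.5}$$

We have $\lambda\psi_n-\psi_{n+1}=DF^nx$. Since $\lambda-F+D=\lambda-T$, it follows that $\lambda\xi_n-\xi_{n+1}=F^nx$. Consequently

$$\xi_{n+1}-T\xi_n=\psi_n. \tag{3.6}$$

The same two relations show that $\zeta_n=D\xi_n-\psi_n$ satisfies $\zeta_{n+1}=\lambda\zeta_n$.

Moreover $(\lambda-F)\xi_0=x-\zeta_0$. By the choice of $x$, the vector $\zeta_*=\zeta_0(\lambda_0)$ is therefore nonzero. Put $\nu=D^*\zeta_*$ and $d(\lambda)=\langle\zeta_0(\lambda),\zeta_*\rangle$. Then $d$ is holomorphic, $d(\lambda_0)\neq0$, and

$$\langle\xi_n(\lambda),\nu\rangle=d(\lambda)\lambda^n+\langle\psi_n(\lambda),\zeta_*\rangle. \tag{3.7}$$

*Step 2. Proof of (c).* We move the multiplier in (3.7) from $\Delta$ to the boundary point $1$ by a Cauchy integral.

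By Lemma 3.1(i), $\psi_0$ belongs to the $H$-valued Hardy class $H^2$ of $\{|\lambda|>1\}$. So it has nontangential limits in norm almost everywhere on the unit circle [12, Chap. 4]. Hence $d$ has nontangential limits almost everywhere on the arc $\{|\lambda|=1,\ |\lambda-1|<\delta\}$. Privalov's theorem [10, Chap. III] says that a holomorphic function with nontangential limit zero on a set of positive length vanishes identically. Applied in $\Delta$, it shows that these limits are almost everywhere nonzero.

Choose points $\lambda_\pm$ of the arc, with $\pm\operatorname{Im}\lambda_\pm>0$, at which $d$ has a nonzero limit. Join $\lambda_-$ to $\lambda_+$ through $\Delta$ by a piecewise smooth path $\gamma$ that avoids the zeros of $d$ and is radial near its ends. Then $1/d$ is bounded on $\gamma$. Let $\gamma'$ be the chord from $\lambda_+$ to $\lambda_-$. Since $\gamma$ avoids $(-\infty,1]$ and $\gamma'$ avoids $[1,\infty)$, the closed path $\gamma+\gamma'$ winds once around $1$. Put

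$$m(\lambda)=\frac1{2\pi i}\,\frac{(\lambda-\lambda_-)(\lambda-\lambda_+)}{(1-\lambda_-)(1-\lambda_+)(\lambda-1)},\qquad \tilde x_n=\int_\gamma\frac{m(\lambda)}{d(\lambda)}\,\xi_n(\lambda)\,d\lambda .$$

On both paths $|m(\lambda)|\le c\,\big||\lambda|-1\big|$. By (3.5) the integral converges. By (3.5), (3.6) and Minkowski's inequality, $(\tilde x_{n+1}-T\tilde x_n)\in\ell^2$. In the same way, (3.7) shows that $\langle\tilde x_n,\nu\rangle$ differs by an $\ell^2$ sequence from

$$\int_\gamma m(\lambda)\lambda^n\,d\lambda=1-\int_{\gamma'}m(\lambda)\lambda^n\,d\lambda.$$

The last integral is in $\ell^2$, because $\|(\lambda^n)_n\|_{\ell^2}\le(1-|\lambda|)^{-1}$ for $|\lambda|<1$. Thus $(\langle\tilde x_n,\nu\rangle-1)\in\ell^2$, and in particular $\nu\ne0$. The sequence

$$x_n=\tilde x_n+(1-\langle\tilde x_n,\nu\rangle)\,\nu/|\nu|^2$$

satisfies (c).

*Step 3. Proof of (d) when $\sigma(T)$ misses the unit circle.* Now $d$ is holomorphic and not identically zero on an annulus $1<|\lambda|<r_1$. Choose a circle $|\lambda|=r$ in this annulus on which $d$ has no zeros.

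Using Fourier series and the bounded resolvent of $T$ on the unit circle, we find a solution of $\omega_{n+1}-T\omega_n=\psi_n$, $n\geq0$, with $\|\omega\|_{\ell^2}\le c\|\psi\|_{\ell^2}$. By (3.6), $\xi_n-\omega_n$ is an exact orbit of $T$. So (3.7) gives, for $|\lambda|=r$,

$$\lambda^n=\langle T^nx(\lambda),\nu\rangle+a_n(\lambda),\qquad |x(\lambda)|+\|(a_n(\lambda))_n\|_{\ell^2}\le c_0.$$

For a polynomial $q$ let $\|q\|_r=\max_{|\lambda|=r}|q|$, and let $\|q\|_2$ be the $\ell^2$ norm of its coefficients. We obtain $\|q\|_r\le c_0(|q(T)^*\nu|+\|q\|_2)$. Apply this to $\lambda^jq$, and use $\|\lambda^jq\|_2=\|q\|_2\le\|q\|_r$. The result is

$$(r^j-c_0)\|q\|_r\le c_0\|T^j\|\,|q(T)^*\nu|.$$

Fixing $j$ with $r^j>c_0$, we get $|q(1)|\le c|q(T)^*\nu|$ for every $q$. By the Riesz theorem there is a vector $x$ with $\langle x,q(T)^*\nu\rangle=q(1)$ for every $q$. This is (d). Conversely, (d) clearly implies (c).

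*Step 4. Equivalence of (d) and (e).* Given (d), let $X$ be the closed span of the vectors $T^nx$. Then $(I-T)X\perp\nu$, while $\langle x,\nu\rangle=1$. So $(I-T)^{-1}x\notin X$.

Given a subspace $X$ as in (e), $(I-T)X$ is a proper closed subspace of $X$. A unit vector $\nu\in X$ orthogonal to it satisfies $\langle T^n\nu,\nu\rangle=1$ for all $n\ge0$. □

The next corollary shows that the spectral condition in Corollary 3.2 is the best possible one.

**COROLLARY 3.7.** *Let $\Sigma\subset\mathbb C\setminus\{1\}$ be compact. There is a system satisfying (2.1)–(2.2), with $\sigma(T)\subset\Sigma$ and with a resonant periodic solution, if and only if the component of $1$ in $\{|\lambda|\ge1\}\setminus\Sigma$ is bounded. In that case $A$ can be taken constant, bounded and normal.*

*Proof.* Necessity follows from Corollary 3.2. For sufficiency, choose $\delta$ so that $\{|z-1|\le\delta\}$ misses $\Sigma$, and put $\lambda=1+\delta/2$. The component $\Omega$ of $\lambda$ in $\{|z|>1\}\setminus\Sigma$ is bounded. Let $\omega$ be its harmonic measure at $\lambda$, so that $\int z^n\,d\omega=\lambda^n$ for $n\ge0$.

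Harmonic measure increases with the domain [11, §4.3]. Comparing $\Omega$ with the exterior of the unit disc, we see that the part of $\omega$ on the unit circle has a bounded density. The remaining part $\omega_1$ is carried by $\Sigma\cap\{|z|>1\}$, and $(\int z^n\,d\omega_1-\lambda^n)_n\in\ell^2$.

Take $H=L^2(\omega_1)$, and let $A$ be multiplication by $\tau^{-1}\operatorname{Log}z$. Then $T$ is multiplication by $z$, and Lemma 3.5 applies with $x_n=z^n$ and $\nu=1$. □

*Remark 3.8.* The hypothesis preceding (d) and (e) cannot be dropped. For $\Sigma=\{|z-1|=1/2,\ |z|\ge1\}$ the corollary gives a resonant system. Yet by Runge's theorem $(I-T)^{-1}$ is a norm limit of polynomials in $T$, so (e) fails.

Nor does $\sigma(T)$ alone decide the question. Let $T=2W$ with $W$ unitary. If $W$ is the bilateral shift, then (e) holds. If $W$ has a basis of eigenvectors, then (d) fails, even when the eigenvalues are dense in the circle. Indeed, the almost periodic sequence $\langle W^nx,\nu\rangle$ cannot equal $2^{-n}$ for all $n\geq0$.

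*Remark 3.9.* The function $d$ compares the transform of a trajectory with the resolvent formula for it. That a transfer function can differ from its resolvent formula on part of the resolvent set is known; see [15].

## 4. Solutions near a resonant one

We now show that resonance makes the dynamics of (1.3) complicated. Give $\mathcal K=[0,1]^{\mathbb Z}$ the product topology, and let $(Sa)_j=a_{j+1}$ be the shift.

**THEOREM 4.1.** *Let $Q$ be a resonant periodic solution. There is a $k_0$ such that, for every integer $k\ge k_0$ and every $\varepsilon>0$, equation (1.3) has solutions $Q^a$, $a\in\mathcal K$, defined on $\mathbb R$, with the following properties.*

(i) *For all $t$, $Q^a(t)-Q(t)$ is nonnegative, of rank one, and of norm at most $\varepsilon$.*

(ii) *$Q^a(t+k\tau)=Q^{Sa}(t)$.*

(iii) *The map $a\mapsto Q^a(0)$ is a homeomorphism of $\mathcal K$ onto a set that is compact in the operator norm.*

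(iv) *For $a\equiv0$, $Q^a$ is $\tau$-periodic. For $a\equiv1$, it has period $n\tau$ ($n\in\mathbb N$) exactly when $k$ divides $n$.*

*Thus $\Lambda^k$, restricted to that compact set, is conjugate to $S^{-1}$ and has infinite topological entropy.*

*Proof. Step 1. Rank one perturbations.* Let $p'=-L^*p$ on $\mathbb R$, and suppose that $\beta(t)=\int_t^\infty\langle Rp,p\rangle\,ds$ is finite and positive for every $t$. Put $X=\beta^{-1}p\otimes p$.

If $y'=Ay$, then $\langle y,p\rangle'=\langle y,QRp\rangle$. Therefore

$$\langle Xy,y\rangle'=\langle(QRX+XRQ+XRX)y,y\rangle.$$

Integrating, and adding the result to (2.5) for $Q$, we see that $Q+X$ is a solution of (1.3).

*Step 2. Eigenvectors.* By Lemma 3.1(ii), $F^*-I$ is onto. By (3.1) its kernel contains a unit vector $p_1$. Let $Z$ be the bounded right inverse of $F^*-I$ whose range is orthogonal to this kernel. In some disc $|\lambda-1|<\delta_1$ define

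$$p_\lambda=(I-(\lambda-1)Z)^{-1}p_1.$$

Since $F^*-\lambda=(F^*-I)(I-(\lambda-1)Z)$, we have $F^*p_\lambda=\lambda p_\lambda$. Also $\langle p_\lambda,p_1\rangle=1$. By Lemma 3.1(iii) there are a ball $\mathcal B$ centered at $p_1$ and a number $g>0$ such that $|q|\le2$ and $\langle Gq,q\rangle\ge g$ for all $q\in\mathcal B$.

*Step 3. Wave packets.* Let $\chi_0$ be real, smooth, even and supported in $[-3\pi/2,3\pi/2]$, with $\sum_j\chi_0(\theta+2\pi j)=1$. Put

$$\chi(\theta)=\frac{\chi_0(\theta-2\pi)+\chi_0(\theta+2\pi)}{4\pi}.$$

Then $\chi$ is supported in $\pi/2\le|\theta|\le7\pi/2$. For integer $j$, the integral $\int\chi(\theta)e^{-ij\theta}d\theta$ equals $1$ if $j=0$ and $0$ otherwise.

Take $k\ge k_0=\max(4,7\pi/\delta_1)$ and $1<\mu<1+\delta_1/2$. For $n\in\mathbb Z$ define

$$v_n=\int\chi(\theta)e^{-in\theta/k}\,p_{\mu e^{i\theta/k}}\,d\theta,\qquad q_n(a)=p_\mu+\eta\sum_{j\in\mathbb Z}a_jv_{n-jk}.$$

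Integration by parts gives $\sum|v_n|<\infty$. Choose first $\mu$ close to $1$ and then $\eta>0$ small, so that $q_n(a)\in\mathcal B$ for all $n$ and $a$. Directly from the definitions,

$$F^*q_{n+1}(a)=\mu q_n(a),\qquad q_{n+k}(a)=q_n(Sa),\qquad\langle q_{jk}(a),p_1\rangle=1+\eta a_j. \tag{4.1}$$

By the first relation, the function

$$p(t)=\mu^{-n}V^*(n\tau,t)q_n(a),\qquad(n-1)\tau\le t\le n\tau,$$

solves $p'=-L^*p$ on $\mathbb R$. On the indicated interval $|p(t)|\le c\mu^{-n}$. The function $\beta$ is finite, and on that interval

$$\beta(t)\ge\beta(n\tau)=\sum_{l>n}\mu^{-2l}\langle Gq_l,q_l\rangle\ge\frac{g\,\mu^{-2n}}{\mu^2-1}.$$

Let $Q^a=Q+X$ be the solution given by Step 1. Then $\|X(t)\|\le c(\mu^2-1)$, with $c$ independent of $\mu$. This gives (i) if $\mu$ is close enough to $1$. The second relation in (4.1) gives (ii).

*Step 4. Proof of (iii).* Each $q_n(a)$ is norm continuous in $a$, and so is $\beta(0)$. Since $\mathcal K$ is compact, only injectivity remains to be shown.

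If $Q^a(0)=Q^b(0)$, then $q_0(a)=\kappa q_0(b)$ for some scalar $\kappa$. By (4.1), $q_n(a)=\kappa q_n(b)$ for all $n\le0$. Now $\langle q_n(a)-\kappa q_n(b),p_1\rangle$ is the value on $e^{-in\theta/k}$ of the distribution

$$\Phi=(1-\kappa)\,\delta_{\theta=0}+\eta\,\chi(\theta)\sum_j(a_j-\kappa b_j)e^{ij\theta}.$$

So $\Phi$ annihilates all polynomials in $e^{i\theta/k}$.

Because $k\ge4$, the map $\theta\mapsto e^{i\theta/k}$ embeds a compact interval, containing $\operatorname{supp}\Phi$ in its interior, as a proper arc of the circle. By Runge's theorem these polynomials are dense in the smooth functions on that interval. Hence $\Phi=0$. Since $\chi$ vanishes near $0$, we get $\kappa=1$. The last relation in (4.1) then gives $a=b$.

*Step 5. Proof of (iv).* For $a\equiv0$ we have $q_n=p_\mu$ for all $n$, so $Q^a$ is $\tau$-periodic.

For $a\equiv1$, $Q^a$ has period $k\tau$ by (ii), and Poisson summation gives

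$$\langle q_l,p_1\rangle=1+\eta\cos(2\pi l/k).$$

If $n\tau$ is a period, then $q_n=\kappa q_0$ for some $\kappa$, and so $q_{l+n}=\kappa q_l$ for $l\le0$. Averaging the displayed formula over $k$ consecutive values of $l$ gives $\kappa=1$. Then $\cos(2\pi n/k)=1$, so $k$ divides $n$. □

**COROLLARY 4.2.** *A periodic solution that is isolated among the periodic solutions, in the norm $\sup_t\|\cdot\|$, is nonresonant. In particular, uniqueness of the periodic solution implies hypothesis (2.17) of [4].*

*Proof.* Apply Theorem 4.1(i) and (iv) with $a\equiv0$. □

*Remark 4.3.* If the data and $Q$ are real, we can take $p_1$ real, and then all the $Q^a$ are real. The use of a holomorphic field of eigenvectors comes from the theory of linear chaos [6], [8]. Here the trajectories it produces are passed through the classical rank one formula of Step 1.

## 5. Dynamic programming

Let $Q$ be a periodic solution. The synthesis uses the equations

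$$r'+L^*r+Qf=0,\qquad r(0)=r(\tau), \tag{5.1}$$

$$y'=Ly-Rr+f,\qquad y(0)=y(\tau). \tag{5.2}$$

For a solution $r$ of (5.1), put

$$\Gamma(r)=\int_0^\tau\Big[\operatorname{Re}\langle f,r\rangle-\frac12\langle Rr,r\rangle\Big]dt.$$

The next theorem extends [4, Thm. 4.3] to all periodic solutions.

**THEOREM 5.1.** *Let $Q$ be any periodic solution.*

(i) *Equation (5.1) is solvable. Its solution is unique exactly when $Q$ is nonresonant.*

(ii) *$\Gamma$ has a unique maximizer $r^*$ among the solutions of (5.1). For $r=r^*$, equation (5.2) has a unique solution $y^*$. The optimal control and cost for (1.1)–(1.2) are*

$$u^*=-N^{-1}B^*(Qy^*+r^*),\qquad J(u^*)=\Gamma(r^*).$$

(iii) *For any other solution $r$ of (5.1), every solution of $y'=Ly-Rr+f$ is unbounded on $[0,\infty)$, where $r$ and $f$ are extended periodically.*

*Proof.* Since $I-F^*$ is onto, (5.1) has a solution $r_0$. The general solution is $r=r_0+V^*(\tau,\cdot)p$ with $p\in\ker(I-F^*)$. This gives (i).

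As a function of $p$, $\Gamma$ is a continuous real affine function minus $\frac12\langle Gp,p\rangle$. By Lemma 3.1(iii) it has a unique maximizer. This maximizer is characterized by

$$\int_0^\tau\langle f-Rr,\ V^*(\tau,s)p\rangle\,ds=0\qquad\text{for all }p\in\ker(I-F^*). \tag{5.3}$$

The operator $I-F$ is injective and has closed range. So (5.3) is also the condition for (5.2) to be solvable, and the solution is then unique. If the integral in (5.3) is nonzero for some $p$, then $\langle y(n\tau),p\rangle$ changes by that same amount in every period. This proves (iii).

Finally, let $(y,u)$ satisfy (1.2). Differentiate $\frac12\langle Qy,y\rangle+\operatorname{Re}\langle y,r\rangle$ by the rules of §2 and integrate over a period. As in [4, §4], we obtain

$$J(u)=\Gamma(r)+\frac12\int_0^\tau\big|N^{1/2}\big(u+N^{-1}B^*(Qy+r)\big)\big|^2dt.$$

For $r=r^*$ the last integral vanishes exactly when $(y,u)=(y^*,u^*)$. □

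**Example 5.2.** Let $b>0$, and let $a(t)$ be real, continuous and periodic, with mean $\bar a$. Minimize

$$\frac12\int_0^\tau\Big[\int_0^1|y|^2d\xi+\int_{\mathbb R}|u|^2d\xi\Big]dt$$

subject to

$$y_t=y_{\xi\xi}-b\,y_\xi+a(t)y+u+f,\quad\xi\in\mathbb R,\qquad y(0,\cdot)=y(\tau,\cdot).$$

Here $H=E=L^2(\mathbb R)$, $B=N=I$, and $M$ is multiplication by $1_{(0,1)}$. Hypotheses (2.1), (2.2) and (2.4) hold. By the Fourier transform,

$$\sigma(T)=\{0\}\cup\{e^{\tau(\bar a-\kappa^2+ib\kappa)}:\kappa\in\mathbb R\}. \tag{5.4}$$

So (2.3) holds when $\bar a<0$, and when $\bar a>0$ and $\tau b\sqrt{\bar a}\notin2\pi\mathbb Z$. In these cases we claim that

$$Q_0\text{ is resonant}\iff 0<\bar a\le b^2/4. \tag{5.5}$$

This is the range of convective instability (see [9]): the uncontrolled equation is unstable in $L^2$, but solutions with compactly supported data decay at each fixed point.

For $\bar a<0$ the claim follows from Corollary 3.2. For $\bar a>0$ we use Theorem 3.4. Multiplying $y$ by the periodic function $\exp(-\int_0^t(a-\bar a))$ does not change the apparent multipliers, so we may suppose $a\equiv\bar a$. Put $\alpha=\bar a-b^2/4$ and $\lambda=e^{\varepsilon\tau}$, where $\varepsilon>0$ is small enough that $\lambda<1+\delta$.

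*The case $0<\bar a\le b^2/4$.* Take $\varepsilon<\bar a$ and put $\mu=\sqrt{\varepsilon-\alpha}$, so that $0<\mu<b/2$. Let

$$h=e^{-\mu\xi}1_{(0,\infty)}-\mu^{-1}1_{(-1,0)},\qquad y_0=e^{b\xi/2}(e^{-\mu\xi}-h).$$

Then $y_0\in L^2(\mathbb R)$. If $\mathcal G_t$ is the heat kernel, the uncontrolled solution with datum $y_0$ is

$$y(t,\xi)=e^{b\xi/2}\big[e^{\varepsilon t-\mu\xi}-e^{\alpha t}(\mathcal G_t*h)(\xi)\big].$$

The function $h$ is bounded and has an integrable primitive, so $\|\mathcal G_t*h\|_\infty\le c/(1+t)$. Since $\alpha\le0$, (3.2) holds with $\phi=e^{\varepsilon t+(b/2-\mu)\xi}1_{(0,1)}$. Hence $Q_0$ is resonant.

*The case $\bar a>b^2/4$.* Take $\varepsilon<\alpha$. Let $y$, $g$, $\phi$ satisfy the conditions in (3.2); we show that $\phi=0$. Denote Laplace transforms in $t$ by a hat. The function $w(s)=y(0)+\hat g(s)$ is holomorphic for $\operatorname{Re}s>0$, with values in $L^2(\mathbb R)$.

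Let $Y(s)$ be the restriction of $e^{-b\xi/2}\hat y(s)$ to $(0,1)$. By (3.2), $Y$ extends meromorphically to $\operatorname{Re}s>0$, with at most simple poles at the points $s_j=\varepsilon+2\pi ij/\tau$. The residues $Y_j$ are $e^{-b\xi/2}$ times the Fourier coefficients of the periodic function $e^{-\varepsilon t}\phi(t)$.

Write $s=z^2+\alpha$. For large real $z$ we have $\hat y(s)=(s-A)^{-1}w(s)$, and the resolvent has kernel $(2z)^{-1}e^{b(\xi-\xi')/2-z|\xi-\xi'|}$. Therefore, in $H^{-1}(0,1)$,

$$(z+\partial_\xi)Y(s)=\int_\xi^\infty e^{-z(\xi'-\xi)-b\xi'/2}\,w(s)(\xi')\,d\xi', \tag{5.6}$$

$$(z-\partial_\xi)Y(s)=\int_{-\infty}^\xi e^{-z(\xi-\xi')-b\xi'/2}\,w(s)(\xi')\,d\xi'. \tag{5.7}$$

Let $O=\{z:(\operatorname{Im}z)^2<\alpha+(\operatorname{Re}z)^2\}$, which is the set where $\operatorname{Re}s>0$. The right side of (5.6) is holomorphic on $O\cap\{\operatorname{Re}z>-b/2\}$. The right side of (5.7) is holomorphic on $O\cap\{\operatorname{Re}z>b/2\}$. Both sets are connected, because $\alpha>0$. So each identity persists on the corresponding set.

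Let $z_j^2=s_j-\alpha$ with $\operatorname{Re}z_j\ge0$. Then $z_j\ne0$, since $\varepsilon<\alpha$. Also $\operatorname{Re}z_j\ne b/2$, by (5.4) and $\lambda\in\rho(T)$. The residue of (5.6) at $z_j$ gives

$$(z_j+\partial_\xi)Y_j=0.$$

If $\operatorname{Re}z_j<b/2$, take the residue of (5.6) at $-z_j$. If $\operatorname{Re}z_j>b/2$, take the residue of (5.7) at $z_j$. In both cases we get

$$(z_j-\partial_\xi)Y_j=0.$$

Adding, we find $Y_j=0$ for every $j$. So $\phi=0$, and (5.5) is proved.

Thus, throughout the convective range, the solution constructed in [4] violates the hypothesis of the synthesis theorem of [4], and the Riccati equation is chaotic in the sense of Theorem 4.1. This happens although the control acts on the whole line and, by analyticity in $\xi$, the system is approximately observable. The optimal control is given by Theorem 5.1. □
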